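# Marginal likelihood sends the Matérn length scale to infinity in noise-free Bayesian optimization of smooth functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) usually refits its Gaussian process by marginal likelihood after each evaluation, and the fitted values are expected to settle. This paper shows that they do not when a smooth function is evaluated without noise. We consider a zero-mean Matérn prior of fixed smoothness $\nu$ and an objective in its reproducing kernel Hilbert space. For every infinite sequence of distinct evaluation points with values not all zero, the fitted length scale $\hat\ell_t$ tends to infinity, whether or not a noise variance is also fitted. Under a polynomial nondegeneracy condition on the data, $\hat\ell_t^{\,b}/t$ converges to an explicit constant, where $b$ is twice the distance from $\nu$ to the nearest integer. For integer $\nu$, $(\log\hat\ell_t)^2/t$ converges instead. For a given set of points, the constant is generically positive, and then the Matérn-5/2 length scale grows like $t$ and the signal variance like $t^4$. Under the same conditions, the posterior approaches that of a polyharmonic spline model, the gap of expected minimum simple regrets tends to zero, and GP-LCB with exploration weight $\beta_t$ samples densely if and only if $\beta_t/t$ is unbounded.

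## 1 INTRODUCTION

This paper determines how the hyperparameters of a Gaussian process (GP) behave when they are refitted throughout a run of Bayesian optimization (BO) on a smooth function. Refitting by marginal likelihood has been standard since Jones et al. (1998). It affects both the choice of the next point and the decision to stop.

The question arises in the stopping criterion of Ishibashi et al. (2023), which monitors the change in the posterior expected minimum. To evaluate their bound on this change, they give two successive posteriors the same hyperparameters, arguing that the fitted values move less and less as BO proceeds. Their Section G examines this on six test functions. The estimates appeared to settle on four. The variance did not settle on the Rosenbrock function, and neither estimate had settled on the six-hump camel function.

Existing theory does not say which behavior to expect. Asymptotic results for a fixed objective either hold the length scale fixed or confine it to a compact set. Moreover, BO produces strongly clustered points, so an answer cannot rely on a regular design.

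We give an answer for arbitrary designs. The setting is a zero-mean Matérn prior of fixed smoothness, with noise-free evaluations at distinct points of an objective in its reproducing kernel Hilbert space (RKHS). Our contributions are as follows.

**1:** We prove that the fitted length scale tends to infinity unless all the observations are zero. A fixed prior on the length scale with a bounded positive density does not prevent this. If an upper bound is imposed, the estimate converges to that bound (Theorem 1 and Corollary 1).

**2:** Under a polynomial nondegeneracy condition, we derive the rate and its leading constant. The exponent depends only on the distance from the smoothness parameter to the nearest integer. The dimension and the design affect only the constant, which is generically positive for a given set of points (Theorem 2).

**3:** Under the same condition, we identify the limiting posterior and the consequences for stopping. The gap of expected minimum simple regrets tends to zero for every design. However, GP-LCB with the usual logarithmic exploration weight leaves part of the domain unexplored, so no choice of threshold makes stopping safe (Theorems 3 and 4).

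## 2 BAYESIAN OPTIMIZATION WITH REFITTED HYPERPARAMETERS

Let $\Theta\subset\mathbb R^d$ be a compact box, $f:\Theta\to\mathbb R$ a fixed objective and $f^*$ its minimum. A run produces distinct points $\theta_1,\theta_2,\ldots\in\Theta$ and exact values $y_j=f(\theta_j)$. We write $\Theta_t=\{\theta_1,\ldots,\theta_t\}$, $\mathbf y_t=(y_j)_{j\le t}$ and $y_t^*=\min_{j\le t}y_j$. Except in Theorem 4(b, c), nothing is assumed about how the points are chosen.

The surrogate $\hat f$ has mean zero and covariance $\tau^2\rho(|x-x'|/\ell)$, where
$$\rho(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,r^\nu K_\nu(r)$$
is the Matérn correlation and $\nu>0$ is fixed. The noise variance $\lambda^{-1}$ of the model is either set to zero or fitted over $[0,\infty)$. All results cover both choices.

Put $m=\tau^2\ell^{-2\nu}$ and $\eta=\lambda^{-1}/m$. The covariance of $\hat f$ is then $mG_\ell$, where, for a constant $c_{\nu,d}>0$,
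$$G_\ell(x)=\ell^{2\nu}\rho(|x|/\ell)=c_{\nu,d}\int e^{i\xi\cdot x}\,(\ell^{-2}+|\xi|^2)^{-\nu-d/2}\,d\xi .\tag{1}$$
Let $\mathbf G_\ell=(G_\ell(\theta_i-\theta_j))_{i,j\le t}$ and $Q_t(\ell,\eta)=\mathbf y_t^{\mathrm T}(\mathbf G_\ell+\eta\mathbf I)^{-1}\mathbf y_t$. The marginal likelihood is maximized over $m$ at $m=Q_t/t$. It remains to minimize
$$L_t(\ell,\eta)=t\log Q_t(\ell,\eta)+\log\det(\mathbf G_\ell+\eta\mathbf I).$$
We write $L_t(\ell)$ for the infimum over the admissible $\eta$, and mark global maximum likelihood estimates by hats.

The RKHS of $G_\ell$ is the Sobolev space $H=H^{\nu+d/2}(\mathbb R^d)$, with norm denoted by $\|\cdot\|_\ell$. By (1), $\|g\|_\ell$ is strictly decreasing in $\ell$ for $g\neq0$. The quantity $Q_t(\ell,0)$ is the least squared norm of an interpolant of the data (Wendland, 2005). Also, $Q_t(\ell,\eta)$ is nondecreasing in $t$ and nonincreasing in $\ell$ and $\eta$.

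Let $q=\lfloor\nu\rfloor$, and let $\mathcal P$ be the space of polynomials of degree at most $q$. We use two assumptions.

**(A1)** $f$ is the restriction of a function in $H$, also denoted by $f$, and some $y_j$ is nonzero.

**(A2)** No nonzero polynomial in $\mathcal P$ vanishes at all the $\theta_j$, and no polynomial in $\mathcal P$ takes the value $y_j$ at every $\theta_j$.

Every infinitely differentiable objective has the regularity required in (A1). If (A2) holds for the initial design, it holds for the whole run.

Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance under the fitted hyperparameters. The expected minimum simple regret and its gap (Ishibashi et al., 2023) are
$$R_t=\mathbb E_{p(\hat f|\mathbf y_t)}\big[\min_\Theta\hat f\big]-f^*,\qquad \Delta R_t=|R_t-R_{t-1}|.$$
GP-LCB (Srinivas et al., 2010) minimizes $\mathrm{LCB}_t=\mu_t-\beta_t^{1/2}\sigma_t$. The criterion of Makarova et al. (2022) monitors
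$$U_t=\min_{\Theta_t}(\mu_t+\beta_t^{1/2}\sigma_t)-\min_\Theta\mathrm{LCB}_t.$$

## 3 EXISTING RESULTS ON ESTIMATED HYPERPARAMETERS

When the objective is drawn from a Matérn GP and $d\le3$, the parameter $m$ can be estimated consistently, although $\tau^2$ and $\ell$ separately cannot (Zhang, 2004; Kaufman and Shaby, 2013). Wang (2026) studies GP-UCB with estimated covariance parameters when true parameter values exist. A smooth fixed objective is not a typical sample path, so these results do not describe it.

For a fixed function in the RKHS, Bull (2011) and Karvonen et al. (2020) showed that the variance estimate is of order $1/t$ when the length scale is fixed. Karvonen et al. note that their analysis does not extend to joint estimation with other kernel parameters. Xu and Stein (2017) studied the variance estimate for the Gaussian kernel, and Karvonen (2023) bounded estimates of the smoothness. Karvonen and Oates (2023) showed that the length scale estimate is infinite for constant data. We know of no earlier result giving the asymptotics of the joint Matérn estimate for a general smooth function.

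Convergence guarantees with estimated hyperparameters assume that the length scale stays in a compact set (Bull, 2011; Teckentrup, 2020; Wynne et al., 2021). Locatelli (1997) and Bull (2011) showed that expected improvement can fail when the variance is estimated. Our statement about an unvisited region follows Bull's idea of hiding a deep minimum where the run never looks.

For a fixed finite design, Matérn interpolants tend to polyharmonic splines as $\ell\to\infty$ (Song et al., 2012). Barthelmé and Usevich (2021) and Barthelmé et al. (2023) analyze kernel matrices and GP regression in this flat limit, and we borrow their rescaling of polynomial moments. What we add is a proof that the likelihood selects this limit, together with an expansion whose errors are controlled uniformly in the number of points.

## 4 ASYMPTOTICS OF THE REFITTED SURROGATE

### 4.1 Divergence of the Length Scale

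The likelihood eventually prefers any given length scale to all sufficiently shorter ones, by a margin linear in $t$.

**Theorem 1.** *Assume (A1), and let $0<\ell_0<\ell_1$. There is $\zeta>0$ such that, for all large $t$,*
$$\inf_{\ell\le\ell_0}L_t(\ell)\ \ge\ L_t(\ell_1)+\zeta t .$$

*Outline of the proof.* Increasing $\ell$ at fixed $m$ reduces the norm of the interpolant, which lowers $t\log Q_t$ by an amount of order $t$. On a compact range of length scales, the determinant changes by only $o(t)$. Very short length scales are excluded by localizing the conditional variances. Section A gives the full proof. □

**Corollary 1.** *Assume (A1).*

*(a) Let $\mathrm{pen}$ be a finite function that is bounded below, for example zero. Any minimizers of $L_t(\ell)+\mathrm{pen}(\ell)$ tend to infinity.*

*(b) If $\ell$ is restricted to $(0,\ell_+]$, any minimizers of $L_t$ tend to $\ell_+$.*

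*(c) If each coordinate has its own length scale in $[\ell_-,\ell_+]$, with $\ell_->0$, the largest fitted length scale tends to $\ell_+$.*

*Proof.* Parts (a) and (b) follow directly from Theorem 1.

For (c), suppose that the fitted vectors $\hat{\boldsymbol\ell}_t$ converge along a subsequence to $\boldsymbol\ell$, and that $h\boldsymbol\ell$ is admissible for some $h>1$. Theorem 1 in the coordinates $x_i/\ell_i$ gives $L_t(\boldsymbol\ell)\ge L_t(h\boldsymbol\ell)+\zeta t$. The ratio of the spectral densities for $\hat{\boldsymbol\ell}_t$ and $\boldsymbol\ell$ tends to one uniformly. Hence $L_t(\hat{\boldsymbol\ell}_t)=L_t(\boldsymbol\ell)+o(t)$, which contradicts the optimality of $\hat{\boldsymbol\ell}_t$. □

### 4.2 Formula for the Rate of Divergence

The series for $K_\nu$ (Olver et al., 2010, Chapter 10) give $\rho(r)=S(r^2)+T(r)\psi(r^2)$. Here $S$ and $\psi$ are entire, $\psi(0)=1$, and
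$$T(r)=\frac{\Gamma(-\nu)}{4^\nu\Gamma(\nu)}r^{2\nu}\quad(\nu\notin\mathbb N),\qquad T(r)=\omega_\nu r^{2\nu}\log r\quad(\nu\in\mathbb N),$$
with $\omega_\nu=2(-1)^{\nu+1}/(4^\nu\nu!(\nu-1)!)$. We write $T(x)$ for $T(|x|)$.

The polyharmonic smoothing spline of the data (Duchon, 1977) is
$$g_{t,\eta}=\sum_{j\le t}c_jT(\cdot-\theta_j)+p,\qquad p\in\mathcal P.$$
It is determined by $g_{t,\eta}(\theta_j)+\eta c_j=y_j$ for $j\le t$, and $\sum_jc_jp'(\theta_j)=0$ for all $p'\in\mathcal P$. We extract three quantities from it:

- the energy $Q_{t,\eta}=\sum_jc_jy_j$;
- the vector $\pi_{t,\eta}$, indexed by $|\alpha|\le q$, whose entry is the coefficient of $x^\alpha$ in $p$ if $|\alpha|=q$, and zero otherwise;
- the moment vector $M_{t,\eta}=(\sum_jc_j\theta_j^\alpha)_{|\alpha|=q+1}$.

**Lemma 1.** *Assume (A1) and (A2). As $t\to\infty$ and $\eta\to0$, these quantities converge to limits $Q>0$, $\pi$ and $M$. The splines converge uniformly on $\Theta$ to a function $g_\infty$ that equals $f$ at every $\theta_j$.*

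Section B gives the proof.

Let $\Omega_{\alpha\beta}$ be the coefficient of $x^\alpha x'^\beta$ in $S(|x-x'|^2)$. For $\nu\notin\mathbb N$, define
$$\Omega^0=(\Omega_{\alpha\beta})_{|\alpha|,|\beta|\le q},\quad \Omega^1=(\Omega_{\alpha\beta})_{|\alpha|\le q,\,|\beta|=q+1},\quad \Omega^2=-(\Omega_{\alpha\beta})_{|\alpha|=|\beta|=q+1}.$$
For $\nu\in\mathbb N$, set $\Omega^1=\Omega^2=0$, and let $\Omega^0$ be block diagonal. Its first block is $(\Omega_{\alpha\beta})_{|\alpha|,|\beta|<\nu}$. Its second block holds the coefficients with $|\alpha|=|\beta|=\nu$ of $-\omega_\nu|x-x'|^{2\nu}$. Finally, put
$$b=2\operatorname{dist}(\nu,\mathbb Z),\qquad A=2\sum_{|\alpha|\le q}(\nu-|\alpha|),$$
$$B=\mathbf 1_{\{\nu-q\le1/2\}}\,\pi^{\mathrm T}(\Omega^0)^{-1}\pi+\mathbf 1_{\{\nu-q\ge1/2\}}\,M^{\mathrm T}\big(\Omega^2+(\Omega^1)^{\mathrm T}(\Omega^0)^{-1}\Omega^1\big)M.\tag{2}$$

**Theorem 2.** *Assume (A1) and (A2). For all large $t$, the marginal likelihood has a global maximizer. Every choice of maximizers satisfies $t\hat m_t\to Q$, $\hat\eta_t\to0$ and*
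$$\frac{\hat\ell_t^{\,b}}{t}\to\frac{bB}{AQ}\quad(\nu\notin\mathbb N),\qquad\qquad \frac{(\log\hat\ell_t)^2}{t}\to\frac{B}{AQ}\quad(\nu\in\mathbb N).$$

*Outline of the proof.* For $\nu\notin\mathbb N$ and large $\ell$, the part of $L_t$ that depends on $\ell$ is close to $t\ell^{-b}B/Q+A\log\ell$. The first term comes from the norm of the interpolant. The second is the cost of giving the polynomials a large prior variance. Balancing the two gives the rate. Sections B and C give the full proof. □

The matrix $\Omega^0$ is positive definite, and so is $\Omega^2$ when $\nu\notin\mathbb N$. Thus $B\ge0$. For half-integer $\nu$, $B$ vanishes only if both $\pi$ and $M$ vanish.

For a fixed sequence of points, $B>0$ on an open dense set of objectives in $H$, and $B$ is the same for all dense sequences (Section B). When $B>0$ and $\nu\notin\mathbb N$, the signal variance $\hat\tau_t^2=\hat m_t\hat\ell_t^{2\nu}$ is asymptotic to a positive multiple of $t^{2\nu/b-1}$.

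The second half of (A2) cannot be dropped. Suppose that $\nu\notin\mathbb N$, that the first half holds, and that the data come from a nonzero polynomial in $\mathcal P$. Then, for every large $t$, the likelihood is unbounded as $\ell\to\infty$ (Section C).

### 4.3 Limiting Posterior and Stopping Criteria

Although the hyperparameters diverge, the posterior does not. Define the kriging variance of the spline model (Matheron, 1973) by
$$P_{t,\eta}(x)^2=\min_{v\in\mathbb R^t}\Big\{\iint T(z-z')\,dw(z)\,dw(z')+\eta|v|^2\Big\},$$
where $w=\delta_x-\sum_jv_j\delta_{\theta_j}$ is required to annihilate $\mathcal P$. Put $\gamma=\min(\nu,1)/2$ and
$$\varepsilon(\ell)=\ell^{-b}\quad(\nu\notin\mathbb N),\qquad \varepsilon(\ell)=1/\log\ell\quad(\nu\in\mathbb N).$$

**Theorem 3.** *Assume (A1) and (A2). There is a constant $C$ such that the following holds for all large $t$ and $\ell$, all $m>0$, $\eta\in[0,1]$ and $x\in\Theta$. Let $\mu$ and $\sigma^2$ be the posterior mean and variance given $\mathbf y_t$ under $(m,\ell,\eta)$. Write $P=P_{t,\eta}(x)$ and $D=\operatorname{dist}(x,\Theta_t)$. Then*
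$$|\mu(x)-g_{t,\eta}(x)|\le C\varepsilon(\ell)P,\qquad |\sigma^2(x)-mP^2|\le C\varepsilon(\ell)\,mP^2,$$
$$|f(x)-\mu(x)|\le CP,\qquad C^{-1}D^{\nu}\le P\le C(D^\gamma+\sqrt\eta).$$
*Moreover, the posterior expectation of $\sup_\Theta|\hat f-\mu|$ is at most $C\sqrt m$.*

Section D gives the proof.

Suppose that $\nu\notin\mathbb N$ and $B>0$. Then $\varepsilon(\hat\ell_t)$ is of order $1/t$, so the fitted posterior mean differs from the spline by only $O(t^{-1/2})$ posterior standard deviations. The usual error bound $|f-\mu_t|\le CP$ also survives without any bound on the length scale.

**Theorem 4.** *Assume (A1) and (A2), and let $y^*_\infty=\lim_t y_t^*$.*

*(a) $R_t\to\min_\Theta g_\infty-f^*$, and hence $\Delta R_t\to0$. The gap also tends to zero if both expectations are computed with the hyperparameters of step $t$.*

*Suppose in addition that $\theta_{t+1}$ minimizes $\mathrm{LCB}_t$ for all large $t$.*

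*(b) If $\beta_t=O(t)$, then $f(\theta_t)\to y_\infty^*$, $R_t\to y_\infty^*-f^*$ and $U_t\to0$. Some open ball in $\Theta$ is never visited.*

*(c) If $\beta_t/t$ is unbounded, the points are dense in $\Theta$. If $\beta_t/t\to\infty$, then also $y_t^*-f^*\le U_t$ for all large $t$.*

*Proof.* By Theorems 1–3 and Lemma 1, $\mu_t\to g_\infty$ uniformly and $\mathbb E\sup|\hat f-\mu_t|=O(t^{-1/2})$. The same is true for the data $\mathbf y_{t-1}$ under the hyperparameters of step $t$. This proves (a).

Write $P_t=P_{t,\hat\eta_t}$. Since $\Theta$ is compact, $\operatorname{dist}(\theta_{t+1},\Theta_t)\to0$. Theorem 3 then gives $P_t(\theta_{t+1})\to0$ and $\max_{\Theta_t}P_t\to0$.

In (b), $\beta_t\hat m_t$ is bounded, so both confidence bounds lie within $CP_t$ of $f$. Comparing $\theta_{t+1}$ with the best point so far gives
$$y_\infty^*\le f(\theta_{t+1})=\min_\Theta\mathrm{LCB}_t+o(1)\le y_t^*+o(1).$$
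Hence $f(\theta_t)$, $\min\mathrm{LCB}_t$ and $\min\mu_t$ all tend to $y_\infty^*$, and $U_t\to0$. The limit of $R_t$ follows from (a).

By (A2), $f$ is not constant, so there is a closed ball in $\Theta$ on which $f\ne y_\infty^*$. This ball is visited finitely often. It therefore contains a smaller ball that is never visited.

In (c), suppose that some $x$ is at positive distance from all the points. Then $P_t(x)$ is bounded away from zero. Along a subsequence with $\beta_t/t\to\infty$, it follows that $\beta_t^{1/2}(\sigma_t(x)-\sigma_t(\theta_{t+1}))\to\infty$. Since $\mu_t$ is uniformly bounded, this contradicts the choice of $\theta_{t+1}$.

Finally, if $\beta_t/t\to\infty$, then $|f-\mu_t|\le CP_t\le\beta_t^{1/2}\sigma_t$ on $\Theta$ for large $t$. This gives $y_t^*-f^*\le U_t$. □

Part (a) shows that the gap criterion terminates for every positive threshold. It also shows that the error from freezing the hyperparameters vanishes, even though the hyperparameters themselves do not settle.

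Part (b) shows that termination does not certify the result. Subtract from $f$ a smooth bump supported in the unvisited ball. The data, the run, $\Delta R_t$ and $U_t$ are unchanged, while the simple regret can be made arbitrarily large. Lowering the threshold cannot help. This applies in particular to the usual choice $\beta_t=O(\log t)$.

### 4.4 Limitations and Possible Extensions

The evaluations are assumed to be exact. We allow the model to fit a noise variance, but we do not treat data that contain noise. The prior mean is zero and $\nu$ is fixed. For separate length scales in each coordinate, we prove only Corollary 1(c).

The results concern global maximizers of the likelihood in exact arithmetic. They do not say how early the asymptotic regime begins, and numerical safeguards may hide it. When $B=0$, we obtain divergence and an upper bound on its rate, but not the exact order.

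Theorem 4 concerns infinite runs without repeated points. It treats the gap itself, rather than the Kullback–Leibler upper bound that Ishibashi et al. (2023) compute.

## 5 EXAMPLES

For the three standard kernels, $b=1$. When $B>0$, Theorem 2 gives the following orders in every dimension.

| $\nu$ | $A$ | $\hat\ell_t$ | $\hat\tau_t^2$ | Convergent combination, with limit $B/A$ |
|---|---|---|---|---|
| $1/2$ | $1$ | $t$ | $1$ | $\hat\tau_t^2$ |
| $3/2$ | $3+d$ | $t$ | $t^2$ | $\hat\tau_t^2/\hat\ell_t^2$ |
| $5/2$ | $5+3d+d(d+1)/2$ | $t$ | $t^4$ | $\hat\tau_t^2/\hat\ell_t^4$ |

The constants have closed forms for any dense sequence in $\Theta=[0,1]$. For $\nu=1/2$, the splines are piecewise linear, $Q=\frac12\int_0^1f'^2$ and $B=\frac12(f(0)^2+f(1)^2)$. For $\nu=3/2$, they are natural cubic splines, $Q=\frac14\int_0^1f''^2$ and $B=\frac12(f'(0)^2+f'(1)^2)$. The limits of $\hat\ell_t/t$ are therefore
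$$\frac{f(0)^2+f(1)^2}{\int_0^1f'^2}\qquad\text{and}\qquad\frac{f'(0)^2+f'(1)^2}{2\int_0^1f''^2},$$
respectively.

These results bear on Section G of Ishibashi et al. (2023). For $\nu=5/2$, the Rosenbrock, six-hump camel, Easom and Booth functions all have the regularity in (A1). In our setting, any apparent settling of the length scale on them is therefore temporary. The Booth function is quadratic, so its likelihood is eventually unbounded. The Hölder table and cross-in-tray functions have kinks and lie outside our assumptions.

## 6 CONCLUSION

We considered what marginal likelihood does to a Matérn surrogate when a function in its RKHS is evaluated exactly at distinct points. Unless the data are all zero, the length scale diverges. For nondegenerate data, we found the rate and its constant, and showed that the surrogate becomes a spline model with variance factor of order $1/t$.

This decay makes the gap of expected minimum simple regrets vanish whether or not the optimum has been found. In this setting, refitted GP-LCB keeps exploring the whole domain only if its exploration weight is not $O(t)$.

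## A Proof of Theorem 1

In the appendices, $C$ denotes constants that do not depend on $t$, $\ell$ or $\eta$.

Put $r_j=\operatorname{dist}(\theta_j,\Theta_{j-1})$. For any $r>0$, the points with $r_j\ge r$ are $r$-separated, so $r_j\to0$. Since $1-\rho(r)\le Cr^{2\gamma}$, every $g\in H$ satisfies
$$|g(x)-g(x')|\le C\|g\|_1|x-x'|^\gamma.$$

Let $\mathbf R_\ell=\ell^{-2\nu}\mathbf G_\ell$ be the correlation matrix. Let $v_j(\ell)$ be the conditional variance at $\theta_j$ given $\Theta_{j-1}$ under this correlation, so that $\det\mathbf R_\ell=\prod_{j\le t}v_j(\ell)$. Since $v_j(1)\le Cr_j^{2\gamma}\to0$ and $Q_t(1,0)\le\|f\|_1^2$, we have
$$L_t(1,0)/t\to-\infty.\tag{3}$$

**Lemma 2.** *For $\ell\le1$ and $j\ge2$, $v_j(\ell)\ge C^{-1}(r_j+\ell)^{-2\gamma}v_j(1)$.*

*Proof.* Let $\chi$ be smooth and supported in the unit ball $\mathbb B$, with $\chi(0)=1$. Put $[h]^2=\int|\xi|^{2\nu+d}|\mathcal Fh|^2d\xi$, where $\mathcal F$ is the Fourier transform. We first show that
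$$\|\chi h\|_1\le C\big([h]+\sup_{\mathbb B}|h|\big),\qquad h\in H.\tag{4}$$

Split $h=h_0+h_1$ into frequencies $|\xi|\le1$ and $|\xi|>1$. Then $\|h_1\|_1\le C[h]$, and so $\sup|h_1|\le C[h]$. By Cauchy–Schwarz, each derivative of $h_0$ of order greater than $\nu$ is bounded by $C[h]$. Taylor's formula and the equivalence of norms on $\mathcal P$ bound the lower derivatives of $h_0$ on $\mathbb B$ by the right side of (4). Multiplication by $\chi$ is bounded on $H$, so (4) follows.

The variance $v_j(\ell)$ is the largest value of $g(\theta_j)^2$ over functions that vanish on $\Theta_{j-1}$ and have unit norm for the kernel $\rho(|\cdot|/\ell)$. Let $g$ attain $v_j(1)$, and put $h(z)=g(\theta_j+\ell z)$. Then $[h]=\ell^\nu[g]\le C\ell^\gamma$. Since $g$ vanishes at a point within $r_j$ of $\theta_j$, we also have $\sup_{\mathbb B}|h|\le C(r_j+\ell)^\gamma$.

The function $x\mapsto(\chi h)((x-\theta_j)/\ell)$ vanishes on $\Theta_{j-1}$ and equals $g(\theta_j)$ at $\theta_j$. Its norm for the kernel $\rho(|\cdot|/\ell)$ is $\|\chi h\|_1$. Now apply (4). □

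We now prove the theorem. By rescaling the coordinates, we may take $\ell_1=1$. Fix $i$ with $y_i\ne0$. For $t\ge i$,
$$Q_t(\ell,\eta)\ge y_i^2/(\ell^{2\nu}+\eta).\tag{5}$$

*Short length scales.* Write
$$\mathbf G_\ell+\eta\mathbf I=(\ell^{2\nu}+\eta)\big((1-a)\mathbf R_\ell+a\mathbf I\big),\qquad a\in[0,1).$$
Concavity of $\log\det$ and $\det\mathbf R_\ell\le1$ show that the last matrix has determinant at least $\det\mathbf R_\ell$. By (5) and Lemma 2, for $\ell\le\ell_-\le\ell_0$ and all $\eta$,
$$L_t(\ell,\eta)-L_t(1,0)\ge t\log\frac{y_i^2}{\|f\|_1^2}+\sum_{j=2}^t\log\frac{1}{C(r_j+\ell_-)^{2\gamma}}.$$
Since $r_j\to0$, we can fix $\ell_-$ so small that the right side exceeds $t$ for all large $t$.

*Large noise ratios.* Let $\ell\le1$ and $\eta\ge\eta_0>0$. Then (5) and $\det(\mathbf G_\ell+\eta\mathbf I)\ge\eta^t$ give
$$L_t(\ell,\eta)\ge t\log\frac{y_i^2\eta_0}{1+\eta_0}.$$
By (3), this exceeds $L_t(1,0)+t$ for large $t$.

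*The remaining range.* Let $Q_\infty(\ell)=\lim_tQ_t(\ell,0)$. This equals $\|g_\ell\|_\ell^2$, where $g_\ell\neq0$ is the least-norm function agreeing with $f$ at all the $\theta_j$. Hence
$$Q_\infty(1)\le\|g_{\ell_0}\|_1^2<Q_\infty(\ell_0).$$
We can therefore choose $t_0$, $\eta_0>0$ and $\zeta\in(0,1]$ with $Q_{t_0}(\ell_0,\eta_0)\ge e^{2\zeta}Q_\infty(1)$. By monotonicity,
$$Q_t(\ell,\eta)\ge e^{2\zeta}Q_t(1,\eta)\qquad(t\ge t_0,\ \ell\le\ell_0,\ \eta\le\eta_0).\tag{6}$$

For a sufficiently large $\Xi$,
$$(1+|\xi|^2)^{-\nu-d/2}\le e^{\zeta/2}(\ell_-^{-2}+|\xi|^2)^{-\nu-d/2}+\mathbf 1_{\{|\xi|\le\Xi\}}.$$
Thus, for $\ell\ge\ell_-$,
$$\mathbf G_1+\eta\mathbf I\preceq e^{\zeta/2}(\mathbf G_\ell+\eta\mathbf I)+\mathbf H,\qquad \mathbf H=c_{\nu,d}\int_{|\xi|\le\Xi}\mathbf e_\xi\mathbf e_\xi^*\,d\xi,$$
where $\mathbf e_\xi=(e^{i\xi\cdot\theta_j})_{j\le t}$.

The vector $\mathbf e_\xi$ is interpolated by $e^{i\xi\cdot x}$ times a fixed cutoff. Hence $\mathbf e_\xi^*\mathbf G_{\ell_-}^{-1}\mathbf e_\xi\le C$ for $|\xi|\le\Xi$, and $\operatorname{tr}(\mathbf G_{\ell_-}^{-1}\mathbf H)\le C$. It follows that
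$$\log\det(\mathbf G_1+\eta\mathbf I)\le\zeta t/2+\log\det(\mathbf G_\ell+\eta\mathbf I)+C.$$
Together with (6), this gives $L_t(\ell,\eta)\ge L_t(1,\eta)+\zeta t$ for large $t$, uniformly in $\ell\in[\ell_-,\ell_0]$ and $\eta\le\eta_0$. The three ranges cover all cases. □

## B Expansion of the likelihood for long length scales

This section uses (A1) and the first half of (A2). The second half is needed only for $Q>0$. Throughout, $\eta\in[0,1]$ and $\varepsilon=\varepsilon(\ell)$. All $O$ and $o$ terms refer to $\ell\to\infty$ and are uniform in $t$ and $\eta$.

### B.1 Contrasts

Consider pairs $u=(w,v)$, where $w$ is a finitely supported signed measure on $\Theta$ and $v\in\mathbb R^t$. Such a pair represents $\int\hat f\,dw$ plus a linear combination of the model's noise variables. The covariance of two pairs is $m\langle u,u'\rangle_\ell$, where
$$\langle u,u'\rangle_\ell=\iint G_\ell(z-z')\,dw(z)\,dw'(z')+\eta\,v\cdot v'.$$
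Define $\langle u,u'\rangle_\infty$ in the same way with $T$ in place of $G_\ell$. Put $\|u\|^2=\langle u,u\rangle_1$.

The observed combinations form the space $O_t$ of pairs $(\sum_jv_j\delta_{\theta_j},v)$, on which $\|\cdot\|$ is a norm. Their observed values are $y(u)=\int f\,dw$.

Let $M_\alpha(u)=\int x^\alpha dw$ and $M(u)=(M_\alpha(u))_{|\alpha|=q+1}$. Call $u$ a *contrast* if $M_\alpha(u)=0$ for all $|\alpha|\le q$. Let $\mathcal C_t$ be the space of contrasts in $O_t$.

By (A2), there are fixed combinations $u_\alpha$, $|\alpha|\le q$, of finitely many initial observations with $M_\beta(u_\alpha)=\mathbf 1_{\{\alpha=\beta\}}$ for $|\beta|\le q$. We take $t$ large enough to include these observations. Then $O_t=\operatorname{span}\{u_\alpha\}\oplus\mathcal C_t$ and $\|u_\alpha\|\le C$.

We use two bounds. First, $|\int g\,dw|\le\|g\|_1\|u\|$ for $g\in H$. Applying this to monomials times a cutoff gives
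$$|M_\alpha(u)|\le C^{|\alpha|+1}\|u\|.$$

Second, for $\phi\in C_c^\infty$ supported in a fixed ball, the Fourier transform of $T\phi$ is $O((1+|\xi|)^{-2\nu-d})$. The constant is controlled by finitely many derivatives of $\phi$. This holds because, away from the origin, the transform of $T$ is a multiple of $|\xi|^{-2\nu-d}$ (Wendland, 2005, Chapter 8). By (1), the kernel $T\phi$ therefore defines a bilinear form bounded with respect to $\|\cdot\|$. In particular,
$$|\langle u,u'\rangle_\infty|\le C\|u\|\|u'\|.$$

### B.2 Block expansion

Put $s_\alpha=\ell^{|\alpha|-\nu}$ for $|\alpha|<\nu$, and $s_\alpha=\sqrt\varepsilon$ for $|\alpha|=\nu$. Let $\tilde u_\alpha=s_\alpha u_\alpha$.

**Lemma 3.** *The matrix $\Omega^0$ is positive definite, and so is $\Omega^2$ if $\nu\notin\mathbb N$. For contrasts $c,c'$,*
$$\mathbf A:=(\langle\tilde u_\alpha,\tilde u_\beta\rangle_\ell)_{\alpha,\beta}=\Omega^0+o(1),\tag{7}$$
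$$\langle\tilde u_\alpha,c\rangle_\ell=s_\alpha\langle u_\alpha,c\rangle_\infty+\ell^{\nu-q-1}(\Omega^1M(c))_\alpha+o(\sqrt\varepsilon)\|c\|,\tag{8}$$
$$\langle c,c'\rangle_\ell=\langle c,c'\rangle_\infty-\ell^{2(\nu-q-1)}M(c)^{\mathrm T}\Omega^2M(c')+o(\varepsilon)\|c\|\|c'\|.\tag{9}$$
*Moreover, $\|c\|^2\le\langle c,c\rangle_\infty\le C\|c\|^2$.*

*Proof.* The block $(\Omega_{\alpha\beta})_{|\alpha|,|\beta|<\nu}$ is the Gram matrix of the functions $(i\xi)^\alpha/\alpha!$ under the spectral measure of $\rho$. It is therefore positive definite.

Next, $|z|^{2n}$ is a positive multiple of $\int_{|e|=1}(e\cdot z)^{2n}de$. Hence the coefficients of bidegree $(n,n)$ in $(-1)^n|x-x'|^{2n}$ form a positive definite matrix. For $\nu\in\mathbb N$, the sign of $\omega_\nu$ shows that the second block of $\Omega^0$ is positive definite. For $\nu\notin\mathbb N$, the coefficient of $r^{2q+2}$ in $S(r^2)$ is
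$$\Big[4^{q+1}(q+1)!\prod_{i=1}^{q+1}(i-\nu)\Big]^{-1},$$
which has sign $(-1)^q$. So $\Omega^2$ is positive definite.

For $\nu\in\mathbb N$, let $\Omega^*_{\alpha\beta}$ be the coefficients of $-\omega_\nu|x-x'|^{2\nu}\psi(|x-x'|^2)$. These vanish unless $|\alpha|+|\beta|\ge2\nu$. For $\nu\notin\mathbb N$, put $\Omega^*=0$. Write $\tilde M_\alpha=\ell^{\nu-|\alpha|}M_\alpha$.

Substitute the series for $\rho$ into $G_\ell$, and apply the second bound of Section B.1 to $T(x)(\psi(|x|^2/\ell^2)-1)$. This gives
$$\langle u,u'\rangle_\ell=\sum_{\alpha,\beta}(\Omega_{\alpha\beta}+\Omega^*_{\alpha\beta}\log\ell)\,\tilde M_\alpha(u)\tilde M_\beta(u')+\langle u,u'\rangle_\infty+O(\ell^{-2})\|u\|\|u'\|.\tag{10}$$
The coefficients come from entire functions, so the moment bound makes the series absolutely convergent. It also bounds each tail by the order of its first terms.

Let $\nu\notin\mathbb N$. Then $\sqrt\varepsilon=\max(\ell^{q-\nu},\ell^{\nu-q-1})$, so $s_\alpha\le\sqrt\varepsilon$ and $\ell^{-2}=o(\varepsilon)$. The rescaled moments behave as follows.

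- For $|\beta|\le q$, we have $\tilde M_\beta(\tilde u_\alpha)=\mathbf 1_{\{\alpha=\beta\}}$ and $\tilde M_\beta(c)=0$.
- The higher moments of $\tilde u_\alpha$ are $O(\ell^{-1})$.
- The moments of $c$ of order $q+1$ are $\ell^{\nu-q-1}M(c)$, and the higher ones are $O(\ell^{\nu-q-2})\|c\|$.

Inserting these in (10) gives (7)–(9).

Let $\nu\in\mathbb N$. The only change among the moments of order at most $q$ is that $\tilde M_\alpha(\tilde u_\alpha)=(\log\ell)^{-1/2}$ when $|\alpha|=\nu$. This cancels the factor $\log\ell$ in the block of bidegree $(\nu,\nu)$, and sends the off-diagonal blocks to zero. Every term of the series involving a moment of order above $q$ contributes $O(\ell^{-1}\log\ell)=o(\varepsilon)$. Again (7)–(9) follow.

Finally, $\langle c,c\rangle_\ell$ is nondecreasing in $\ell$ by (1), and it tends to $\langle c,c\rangle_\infty$ by (9). This gives the lower bound in the last claim. The upper bound was shown in Section B.1. □

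### B.3 Proof of Lemma 1 and positivity of $B$

Let $c_{t,\eta}$ maximize
$$J(c)=2y(c)-\langle c,c\rangle_\infty\qquad\text{over }\mathcal C_t.$$
The optimality condition says that $y_j-\sum_ic_iT(\theta_j-\theta_i)-\eta c_j$ is the restriction to $\Theta_t$ of some $p\in\mathcal P$. Thus $c_{t,\eta}$ is the coefficient vector of $g_{t,\eta}$. The maximum is $Q_{t,\eta}$, and $\|c_{t,\eta}\|\le\|f\|_1$.

Let $J_0$ be the same functional with $\eta=0$, and let $Q\le\|f\|_1^2$ be its supremum over $\bigcup_t\mathcal C_t$. By the second half of (A2), some contrast has $y(c)\ne0$, so $Q>0$.

We have $Q_{t,\eta}\le Q$, and each fixed contrast is admissible for large $t$. Hence $Q_{t,\eta}\to Q$. Since
$$J_0(c_{t,\eta})=Q_{t,\eta}+\eta|c_{t,\eta}|^2\le Q,$$
it follows that $\eta|c_{t,\eta}|^2\to0$ and that the $c_{t,\eta}$ form a maximizing family for $J_0$. By the parallelogram identity, they are Cauchy in the norm given by $T$.

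The bounds of Section B.1 now show that $M_{t,\eta}$ converges, and that $\sum_jc_jT(\cdot-\theta_j)$ converges uniformly on $\Theta$. Also $\eta c_j\to0$ for each $j$. The spline equations at the initial points then show that $p$ converges. The equations at an arbitrary $\theta_j$ give $g_\infty(\theta_j)=y_j$. □

The limit of $c_{t,\eta}$ is the Riesz representative of $y$ in the completion of $\bigcup_t\mathcal C_t$. Hence $(\pi,M)$ is a bounded linear function of $f\in H$. It is the same function for all dense sequences, since they have the same completion.

Neither component is identically zero. If $f=x^\alpha$ on $\Theta$ with $|\alpha|=q$, then $\pi\ne0$. If $f=x^\alpha$ with $|\alpha|=q+1$, then $M_\alpha=Q$, and this is positive for at least one such $\alpha$. Otherwise the restriction of $\mathcal P$ to the points would be closed under multiplication by coordinates. It would then contain the restrictions of all polynomials, which is impossible on an infinite set.

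Thus $B$ is a nonzero, continuous, nonnegative quadratic form on $H$. It is positive outside a proper closed subspace.

### B.4 The two terms of the likelihood

Let $B_{t,\eta}$ be (2) evaluated at $\pi_{t,\eta}$ and $M_{t,\eta}$.

**Lemma 4.** *There are numbers $D_{t,\eta}$, continuous in $\eta$ and independent of $\ell$, such that*
$$Q_t(\ell,\eta)=Q_{t,\eta}+\varepsilon\,(B_{t,\eta}+o(1)),\tag{11}$$
$$\log\det(\mathbf G_\ell+\eta\mathbf I)=D_{t,\eta}-2\sum_{|\alpha|\le q}\log s_\alpha+o(1)+t\cdot o(\varepsilon).\tag{12}$$

*Proof.* We have $Q_t(\ell,\eta)=\max_{u\in O_t}\{2y(u)-\langle u,u\rangle_\ell\}$. Write $u=\sum_\alpha a_\alpha\tilde u_\alpha+c$ and maximize over $a$. This gives $Q_t(\ell,\eta)=\max_{c\in\mathcal C_t}\{J(c)+E(c)\}$, where
$$E(c)=\langle c,c\rangle_\infty-\langle c,c\rangle_\ell+z(c)^{\mathrm T}\mathbf A^{-1}z(c),\qquad z_\alpha(c)=y(\tilde u_\alpha)-\langle\tilde u_\alpha,c\rangle_\ell .$$
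By Lemma 3, $E$ is a quadratic polynomial whose constant, linear and quadratic parts have norm $O(\varepsilon)$. Also
$$J(c)\le Q_{t,\eta}-\|c-c_{t,\eta}\|^2,$$
with equality at $c_{t,\eta}$. Hence
$$Q_t(\ell,\eta)=Q_{t,\eta}+E(c_{t,\eta})+O(\varepsilon^2).$$

By the spline equations, $y(u_\alpha)-\langle u_\alpha,c_{t,\eta}\rangle_\infty$ is the coefficient of $x^\alpha$ in $p$. These coefficients are uniformly bounded, and $s_\alpha=o(\sqrt\varepsilon)$ for $|\alpha|<q$. Let $s$ be the common value of $s_\alpha$ for $|\alpha|=q$. Then (8) gives
$$z(c_{t,\eta})=s\,\pi_{t,\eta}-\ell^{\nu-q-1}\Omega^1M_{t,\eta}+o(\sqrt\varepsilon).$$

The coefficient $\Omega_{\alpha\beta}$ vanishes when $|\alpha|+|\beta|$ is odd. Thus $\pi_{t,\eta}$ and $\Omega^1M_{t,\eta}$ are supported on orders of opposite parity, and they are orthogonal for $(\Omega^0)^{-1}$. Using (7) and (9), and omitting the subscripts on $\pi$ and $M$,
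$$E(c_{t,\eta})=s^2\pi^{\mathrm T}(\Omega^0)^{-1}\pi+\ell^{2(\nu-q-1)}M^{\mathrm T}\big(\Omega^2+(\Omega^1)^{\mathrm T}(\Omega^0)^{-1}\Omega^1\big)M+o(\varepsilon).$$
The factor $s^2$ equals $\varepsilon$ if $\nu-q\le1/2$, and is $o(\varepsilon)$ otherwise. The factor $\ell^{2(\nu-q-1)}$ equals $\varepsilon$ if $\nu-q\ge1/2$, and is $o(\varepsilon)$ otherwise. This proves (11).

For (12), use the basis of $O_t$ formed by the $\tilde u_\alpha$ and a fixed basis of $\mathcal C_t$. Its Gram determinant is $\det(\mathbf G_\ell+\eta\mathbf I)\prod_\alpha s_\alpha^2$, up to a factor depending only on $t$. It also equals $\det\mathbf A$ times the determinant on $\mathcal C_t$ of the Schur complement
$$[c,c']=\langle c,c'\rangle_\ell-\sum_{\alpha,\beta}\langle c,\tilde u_\alpha\rangle_\ell(\mathbf A^{-1})_{\alpha\beta}\langle\tilde u_\beta,c'\rangle_\ell .\tag{13}$$

By Lemma 3, $[\cdot,\cdot]-\langle\cdot,\cdot\rangle_\infty$ is the sum of two forms. One has bounded rank and norm $O(\varepsilon)$, and the other has norm $o(\varepsilon)$. Relative to $\langle\cdot,\cdot\rangle_\infty$ on $\mathcal C_t$, their sum has trace norm $O(\varepsilon)+t\cdot o(\varepsilon)$. The log determinant therefore changes by at most this order. Together with (7), this proves (12). □

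## C Proof of Theorem 2

By Theorem 1, for any fixed $\ell_0$ and all large $t$, the minimization may be restricted to $\ell\ge\ell_0$.

Fix a contrast $c$ among the initial observations with $y(c)\ne0$. Since $\langle c,c\rangle_\ell\le\langle c,c\rangle_\infty$,
$$Q_t(\ell,\eta)\ge\frac{y(c)^2}{\langle c,c\rangle_\ell}\ge\frac1{C(1+\eta)}\qquad\text{for all }\ell,\eta.$$
If $\eta\ge\eta_0>0$, this gives $L_t(\ell,\eta)\ge t\log(\eta_0/(C(1+\eta_0)))$. By (3), for every $\eta_0>0$ and all large $t$, we may also restrict to $\eta\le\eta_0$.

For fixed $t$, (12) shows that $L_t(\ell,\eta)\to\infty$ as $\ell\to\infty$, uniformly in $\eta\le1$. So a minimizer exists for large $t$. Any minimizers satisfy $\hat\ell_t\to\infty$ and $\hat\eta_t\to0$. Lemma 1 and (11) then give $t\hat m_t\to Q$.

For any sequence $\ell_t\to\infty$, Lemmas 1 and 4 give, as $t\to\infty$,
$$L_t(\ell_t,\hat\eta_t)=D_t+t\,\varepsilon(\ell_t)\Big(\frac BQ+o(1)\Big)-2\sum_{|\alpha|\le q}\log s_\alpha(\ell_t)+o(1).\tag{14}$$
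Here $D_t$ does not depend on the sequence $(\ell_t)$.

Let $\nu\notin\mathbb N$. Then $-2\sum\log s_\alpha=A\log\ell$. Put $a_t=t\hat\ell_t^{-b}$, and compare $\hat\ell_t$ with $\ell_t=(t/a)^{1/b}$ for a fixed $a>0$. By (14),
$$\Big(\frac BQ+o(1)\Big)a_t-\frac Ab\log a_t\le\frac BQa-\frac Ab\log a+o(1).$$
If $B>0$, this confines $a_t$ to a compact subset of $(0,\infty)$. Every limit point minimizes the right side over $a$, so $a_t\to AQ/(bB)$. If $B=0$, a bounded subsequence of $a_t$ would violate the inequality for large $a$, so $a_t\to\infty$. In both cases, $\hat\ell_t^{\,b}/t\to bB/(AQ)$.

Let $\nu\in\mathbb N$. Then $-2\sum\log s_\alpha=(A+o(1))\log\ell$. Put $a_t=t^{-1/2}\log\hat\ell_t$, and compare with $\ell_t=e^{a\sqrt t}$. Dividing (14) by $\sqrt t$ gives
$$\frac{B/Q+o(1)}{a_t}+(A+o(1))a_t\le\frac{B}{Qa}+Aa+o(1).$$
If $B>0$, the same argument gives $a_t^2\to B/(AQ)$. If $B=0$, a subsequence bounded away from zero would violate the inequality for small $a$, so $a_t\to0$. □

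For the claim about polynomial data in Section 4.2, note that $Q_{t,0}=0$ in that case. Then (11) and (12) give $L_t(\ell,0)\le(A-bt)\log\ell+O(1)$ for fixed $t$. This tends to $-\infty$ as $\ell\to\infty$ once $t>A/b$.

## D Proof of Theorem 3

For $x\in\Theta$, define the contrast
$$c_x=(\delta_x,0)-\sum_{|\alpha|\le q}x^\alpha u_\alpha.$$
Then $\|c_x\|\le C$ and $\|c_x-c_{x'}\|\le C|x-x'|^\gamma$.

Let $c^0$ be the projection of $c_x$ onto $\mathcal C_t$ for $\langle\cdot,\cdot\rangle_\infty$. By the definition of $P$ and by the spline equations,
$$P^2=\langle c_x-c^0,c_x-c^0\rangle_\infty,\qquad g_{t,\eta}(x)=\sum_\alpha x^\alpha y(u_\alpha)+y(c^0).$$

Now condition the GP on the observations $u_\alpha$ only. The contrasts then have covariance $m[\cdot,\cdot]$, with $[\cdot,\cdot]$ as in (13), and mean
$$\phi(c)=\sum_{\alpha,\beta}\langle c,\tilde u_\alpha\rangle_\ell(\mathbf A^{-1})_{\alpha\beta}\,y(\tilde u_\beta).$$
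Lemma 3 gives
$$|\phi(c)|\le C\varepsilon\|c\|,\qquad |[c,c']-\langle c,c'\rangle_\infty|\le C\varepsilon\|c\|\|c'\|.\tag{15}$$

Next, condition on $\mathcal C_t$. Let $c^1$ be the projection of $c_x$ onto $\mathcal C_t$ for $[\cdot,\cdot]$. Then
$$\sigma^2(x)=m[c_x-c^1,c_x-c^1],\qquad \mu(x)=\sum_\alpha x^\alpha y(u_\alpha)+y(c^1)+\phi(c_x-c^1).$$
Both $P^2$ and $\sigma^2(x)/m$ are minima over $\mathcal C_t$ of quadratic forms. By (15), these forms agree up to a factor $1+O(\varepsilon)$. This proves the variance bound.

For $c\in\mathcal C_t$, the two orthogonality conditions give
$$[c^1-c^0,c]=[c_x-c^0,c]-\langle c_x-c^0,c\rangle_\infty .$$
Taking $c=c^1-c^0$ and using (15), we get $\|c^1-c^0\|\le C\varepsilon P$. Hence
$$|\mu(x)-g_{t,\eta}(x)|\le\|f\|_1\|c^1-c^0\|+C\varepsilon\|c_x-c^1\|\le C\varepsilon P.$$

Let $w$ be the measure component of $c_x-c^0$. Then $f(x)-g_{t,\eta}(x)=\int f\,dw$, which is at most $\|f\|_1P$ in absolute value. This gives $|f(x)-\mu(x)|\le CP$.

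For the lower bound on $P$, let $D>0$. Take a smooth bump $\chi$ supported in the open ball of radius $D$ about $x$, with $\chi(x)=1$ and $\|\chi\|_1\le CD^{-\nu}$. Then
$$1=\int\chi\,dw\le CD^{-\nu}P.$$
For the upper bound, let $\theta_j$ be a point of $\Theta_t$ nearest to $x$, and let $o_j\in O_t$ be its observation. The contrast $o_j-\sum_\alpha\theta_j^\alpha u_\alpha$ lies in $\mathcal C_t$. Its distance from $c_x$ is at most $C(D^\gamma+\sqrt\eta)$.

Finally, conditioning reduces variances. The centered posterior process therefore has variance at most $Cm$, and its increments have variance at most
$$m[c_x-c_{x'},c_x-c_{x'}]\le Cm|x-x'|^{2\gamma}.$$
Dudley's entropy bound gives $\mathbb E\sup_\Theta|\hat f-\mu|\le C\sqrt m$. □
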